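\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[hidelinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Reg}[1]{\mathcal{C}_{\mathrm{#1}}}
\newcommand{\TM}{\mathsf{M}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{It Is Undecidable Whether Classical Feedback Helps\\ a Quantum Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
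We consider the memoryless two-user quantum multiple access channel (MAC) with classical feedback, where the transmitters have quantum memory and no initial entanglement. From any Turing machine and integer $K$, we construct a finite-dimensional MAC with a classical output whose sum capacity without feedback is exactly $4$ bits. If the machine runs forever, feedback leaves the capacity region unchanged. If it halts, feedback raises the sum capacity to at least $8K$ bits. The dimensions grow with the machine and with $K$. Thus, no algorithm decides whether a given quantum MAC benefits from feedback, or approximates its feedback capacity within any constant factor or additive constant. Such a gap is impossible with classical inputs. We also show that on every finite-dimensional two-user quantum MAC, classical or quantum feedback achieves at most twice the rates of three-party entanglement assistance, and that the factor two is optimal.
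\end{abstract}

\section{Introduction}

Many quantum networks are built around a central node that measures the signals of several users jointly and announces the outcome. The announcement is classical and cheap, and a designer would like to know what it is worth. The simplest setting for this question is the multiple access channel (MAC), with two transmitters and one receiver.

For classical channels, the question has a long history. Gaarder and Wolf \cite{GW} discovered that feedback can enlarge the capacity region of a memoryless MAC. Cover and Leung \cite{CL} gave a general inner bound, which Willems \cite{Willems} proved tight for a class of channels. Ozarow \cite{Ozarow} solved the two-user Gaussian case, and Hekstra and Willems \cite{HW} obtained outer bounds by balancing the dependence that the transmitters create against the dependence that they spend. Even where no formula is available, the scale of the answer is known. Feedback does not increase the rate that either user can reach alone, so it at most doubles the sum capacity.

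For a single quantum user, classical feedback is useless on entanglement-breaking channels, which include all channels with a classical output \cite{BN}. On other channels it can give a large gain, by establishing entanglement between the transmitter and the receiver \cite{BDSS,SS}. Converse bounds that keep track of this entanglement appear in \cite{DQSW,Wilde26}. Quantum feedback achieves exactly the entanglement-assisted capacity \cite{Bowen}.

Levi and Pereg \cite{LP} introduced the quantum MAC with classical feedback and derived inner bounds of the Cover--Leung type. They closed with three problems: to find further channels that benefit from feedback, to learn whether quantum feedback gives more, and to compare feedback with entanglement assistance. One might hope for a criterion that recognizes the channels that benefit, or at least for inner and outer bounds within a constant factor of each other.

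In this work, we show that neither can be computable. Given a Turing machine and an integer $K$, we build a MAC whose capacity region without feedback is $R_1+R_2\le4$. With feedback, the region is exactly the same if the machine runs forever, and it contains $(4K,4K)$ if the machine halts. For another choice of parameters, feedback is either useless or lets each transmitter deliver almost one bit per qubit sent. The dimensions are finite, but they depend on the machine and on $K$. The output is classical, so the receiver can copy it and feed it back without disturbance. The difficulty comes from the entanglement that feedback can create and maintain between the transmitters.

We also settle the other two problems in the worst case. Quantum feedback and entanglement between the transmitters can each exceed classical feedback by any factor. Classical feedback can exceed transmitter--receiver entanglement \cite{HDW} by any factor. On the other hand, neither kind of feedback achieves more than twice the rates available with entanglement among all three parties, and the constant two is optimal.

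Uncomputability is known for channels with memory \cite{EP}, and an exact threshold problem for their feedback capacity is studied in \cite{Majumdar}. The closest work on the MAC is by Leditzky et al.\ \cite{LALS}, who encoded nonlocal games in classical MACs. They showed that it is undecidable whether transmitters that are \emph{given} finite-dimensional entanglement can reach a perfect rate (see also \cite{PDB}). More recently, Bhattacharyya, Mehta and Zhao \cite{BMZ} proved undecidability for an entanglement-assisted one-shot zero-error task. Xiao \cite{Xiao} proved that the quantum capacity cannot be computed to within one qubit, and \cite{Gauss} gives a Gaussian network with an uncomputable capacity. Our result concerns a memoryless channel with no initial entanglement, and it separates a fixed capacity from an arbitrarily large one.

The proof uses a channel that charges a toll. It delivers a long payload only when the transmitters hand it a prescribed number of EPR pairs. It then applies a gate that can refund the toll, provided that they have won a nonlocal game on a superposition of all questions. Feedback teleports their registers back, so a perfect strategy can be reused forever. If there is no nearly perfect strategy, every delivery loses entanglement, and deliveries must be rare. The theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP} makes the two cases undecidable.

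Several ideas in the proof are borrowed. Accounting for entanglement one use at a time, and neglecting a finite start-up cost, come from the study of bipartite gates \cite{BHLS,LHL}. Lemma~\ref{lem:game} adapts the argument of Chailloux and Scarpa \cite{CS} and of Jain, Pereszl\'enyi and Yao \cite{JPY}, which turns a state with superposed questions into a strategy. Harrow and Leung \cite{HL} showed that testing for a large entangled state can take little quantum communication. Hiding a quantum operation behind an announced random unitary is the idea of \cite{BDSS,SS}.

Section~\ref{sec:def} collects definitions, and Section~\ref{sec:coding} describes the codes. Section~\ref{sec:main} states the results and constructs the channel. Section~\ref{sec:summary} discusses what remains open. Appendix~\ref{app:lemmas} contains three lemmas, and Appendices~\ref{app:main} and~\ref{app:ea} prove the two theorems.

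\section{Definitions and Channel Model}
\label{sec:def}

\subsection{Notation}
All Hilbert spaces are finite dimensional, and logarithms are to base two. We write $\psi=\proj{\psi}$. On two registers of dimension $d$, the maximally entangled state is $\ket{\Phi}=d^{-1/2}\sum_i\ket{i}\ket{i}$. The symbols $H$, $I$ and $D$ denote the von Neumann entropy, the mutual information and the relative entropy, and $h$ is the binary entropy. We refer to \cite{WildeBook} for their standard properties.

\subsection{Entanglement and Information Measures}
Consider a system divided into side~1 and side~2. The entanglement $E(\psi)$ of a pure state is the entropy of either marginal. We use four standard facts.
\begin{itemize}
\item[(F1)] $E$ is additive on tensor products and invariant under local isometries. Its average does not increase under a local measurement with one Kraus operator per outcome.
\item[(F2)] (Uhlmann) If two vectors $\ket{u},\ket{v}$ have reduced operators $\alpha,\beta$ on side~2, then $\bra{u}U\ket{v}=\|\sqrt\alpha\sqrt\beta\|_1$ for some unitary $U$ on side~1.
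\item[(F3)] For states $\rho$ and $\sigma$, we have $\|\sqrt\rho\sqrt\sigma\|_1\ge2^{-D(\rho\|\sigma)/2}$ \cite{MDSFT}.
\item[(F4)] If $A$ consists of $a$ qubits and $\frac12\|\rho_{AF}-\sigma_{AF}\|_1\le\varepsilon\le1$, then \cite[Lem.~2]{Winter}
\[
|H(A|F)_\rho-H(A|F)_\sigma|\le2\varepsilon a+(1+\varepsilon)\,h\Big(\frac{\varepsilon}{1+\varepsilon}\Big)\le2(a+1)\sqrt\varepsilon\,.
\]
The second inequality uses $h(u)\le2\sqrt{u(1-u)}$.
\end{itemize}

\subsection{Quantum Multiple-Access Channel}
A quantum MAC is a channel $\cN_{A_1A_2\to B}$ from Alice~1 and Alice~2 to Bob, used without memory. It is a \emph{measurement MAC} if it applies a POVM to $A_1A_2$ and outputs only the outcome $Y\in\cY$. We call a measurement MAC \emph{rational} if all entries of its POVM have rational real and imaginary parts. An algorithm receives such a channel as a list of matrices, so the dimensions are part of its input.

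\subsection{Nonlocal Games}
In a nonlocal game, two players receive random questions $x_1,x_2$ and return answers $w_1,w_2$. A table specifies the winning tuples. A strategy consists of a shared finite-dimensional state and, for each player, one POVM per question.

\begin{fact}[Ji, Natarajan, Vidick, Wright and Yuen \cite{MIP}]
There is an algorithm that maps a Turing machine $\TM$ to a finite nonlocal game with a rational question distribution, such that the following holds. If $\TM$ halts on the empty input, some strategy wins with probability $1$. Otherwise, every strategy wins with probability at most $1/2$.
\end{fact}

We pad this game. Embed each question set as a proper subset of $\{0,1\}^\ell$, and each answer set in $\{0,1\}^r$. On a question pair that is never asked, all answers win. On the other pairs, a newly added answer loses. The padded game has three properties.
\begin{itemize}
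\item[(G0)] At least one tuple $(x_1,w_1,x_2,w_2)$ wins.
\item[(G1)] If $\TM$ halts, there are a pure state $\ket\xi_{W_1F_1W_2F_2}$ and unitaries $U_{k,x}$ on $W_kF_k$ such that, for every $(x_1,x_2)$, measuring the $r$-qubit registers $W_1,W_2$ of $(U_{1,x_1}\otimes U_{2,x_2})\ket\xi$ gives winning answers with certainty. This follows by purifying the state and dilating the POVMs.
\item[(G2)] If $\TM$ does not halt, every strategy loses with probability at least $2^{-2\ell-1}$ on independent uniform questions. Indeed, it loses with probability at least $1/2$ on one of the $2^{2\ell}$ pairs.
\end{itemize}

\section{Coding With Classical Feedback}
\label{sec:coding}

\begin{definition}[Code with classical feedback]
Alice~$k$ has a uniform message $M_k$, and the two messages are independent. A code of length $n$ consists of the following.
\begin{itemize}
\item Encoding channels $F_{k,i-1}\to A_{k,i}F_{k,i}$, where $F_{k,i}$ is the memory of Alice~$k$. The channel at time $i$ may depend on her message and on the feedback $z_k^{i-1}$ that she has received.
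\item Feedback instruments $\bar B_{i-1}B_i\to\bar B_iZ_{1,i}Z_{2,i}$. The classical outcome $Z_{k,i}$ goes to Alice~$k$. The system $\bar B_i$ is everything that Bob holds, including copies of the outcomes.
\item A decoding POVM on $\bar B_n$.
\end{itemize}
The initial memories $F_{1,0}$, $F_{2,0}$ and $\bar B_0$ are trivial.
\end{definition}

\begin{remark}[Equivalent description]
In \cite[Def.~1]{LP}, an encoder is a family of states on $A_{k,1}\cdots A_{k,i}$ that is consistent under tracing out the last input. Our encoders produce such a family. Conversely, purifications of consecutive states in the family are related by an isometry $F_{k,i-1}\to A_{k,i}F_{k,i}$. The two definitions therefore agree.
\end{remark}

\begin{definition}[Capacity region]
A pair $(R_1,R_2)$ is achievable if there are codes whose rates tend to $(R_1,R_2)$ and whose average error probability tends to zero as $n\to\infty$. The closure of the set of achievable pairs is $\Reg{fb}(\cN)$. The feedback sum capacity $C_\Sigma(\cN)$ is the largest value of $R_1+R_2$ in this region.
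\end{definition}

We compare $\Reg{fb}$ with five other regions. The region without feedback is $\Reg{0}$; codewords may still be entangled across channel uses. The region with quantum feedback, where $Z_{k,i}$ may be quantum systems, is $\Reg{qfb}$. In the remaining three there is no feedback, but the code chooses a joint state of the initial memories, independent of the messages:
\begin{itemize}
\item for $\Reg{ea}$, any state of the three parties;
\item for $\Reg{tt}$, any state of the two transmitters \cite{LALS,PDB};
\item for $\Reg{tr}$, a product of a state of Alice~1 and Bob with a state of Alice~2 and Bob \cite{HDW}.
\end{itemize}

\section{Main Results}
\label{sec:main}

\subsection{Undecidability of the Feedback Advantage}
Define the triangle $\cT_c=\{(R_1,R_2):R_1,R_2\ge0,\ R_1+R_2\le c\}$.

\begin{theorem}
\label{thm:main}
There is an algorithm that takes a Turing machine $\TM$ and integers $K\ge1$, $c\ge4$, and outputs a rational measurement MAC $\cN$ and an integer $\nu$ that depends only on $\TM$ and $K$. Each input of $\cN$ has at most $Kc+\nu$ qubits, $\log|\cY|\le2Kc+\nu$, and the following hold.
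\begin{itemize}
\item[(a)] $\Reg{0}(\cN)=\cT_c$.
\item[(b)] If $\TM$ does not halt, then $\Reg{fb}(\cN)=\cT_c$.
\item[(c)] If $\TM$ halts, then $\Reg{fb}(\cN)\supseteq[0,Kc]^2$.
\item[(d)] In both cases, $\Reg{tt}(\cN)$ and $\Reg{qfb}(\cN)$ contain $[0,Kc]^2$. If $c\ge2\nu$, then also $\Reg{tr}(\cN)=\cT_c$.
\end{itemize}
\end{theorem}

The channel is constructed in Section~\ref{sec:toll}, and the proof is in Appendix~\ref{app:main}. Two choices of $c$ are of interest. For $c=4$, the feedback sum capacity is either exactly $4$ or at least $8K$. For $c\ge\nu$, feedback is either useless or lets both transmitters deliver at least $K/(K+1)$ bits per input qubit.

\begin{corollary}
\label{cor}
The following hold for the class of rational measurement MACs.
\begin{itemize}
\item[(i)] No algorithm decides whether $\Reg{fb}(\cN)=\Reg{0}(\cN)$.
\item[(ii)] Let $f:\mathbb R\to\mathbb R$ be nondecreasing. No algorithm outputs, for every $\cN$, a rational $v$ with $v\le f(C_\Sigma(\cN))$ and $C_\Sigma(\cN)\le f(v)$. This excludes every multiplicative and additive approximation.
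\item[(iii)] Every computable rational-valued upper bound on $C_\Sigma$ is unbounded on the channels with $C_\Sigma=4$. Every computable rational-valued lower bound is at most $4$ on some channels with arbitrarily large $C_\Sigma$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $c=4$. The failure of any claim would decide the halting problem. For (i), take $K=1$. For (ii), fix integers $N\ge f(4)$ and $K\geq1$ with $8K>f(N)$. Then $\TM$ halts if and only if $v>N$. For (iii), if an upper bound were below $8K$ whenever $C_\Sigma=4$, comparing it with $8K$ would decide halting. If, for some $K$, a lower bound exceeded $4$ for all halting machines, comparing it with $4$ would do the same.
\end{proof}

\begin{remark}[Known inner bounds]
In both regions of \cite{LP}, the sum rate is at most $I(X_1X_2;Y)$ for an ensemble of product inputs. The proof of part (a) shows that every product input to $\cN$ gives output entropy at least $\log|\cY|-c$. Both regions therefore lie in $\cT_c$, whether or not $\TM$ halts. By Corollary~\ref{cor}(iii), no computable refinement of them comes within a constant factor of capacity on all channels.
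\end{remark}

\subsection{Feedback and Entanglement Assistance}
The next result shows that feedback cannot give an unbounded gain over free entanglement. For a quantum MAC $\cN$, define
\begin{equation}
\Delta_1(\cN)=\sup\big[I(X;BF)-I(X;A_2F)\big]\,.
\label{eq:Delta}
\end{equation}
The supremum is over all finite ensembles $\{p(x),\rho^x_{A_1A_2F}\}$, with no bound on the dimension of $F$. The first term is evaluated after the channel, and the second before it. Define $\Delta_2$ by exchanging the transmitters.

\begin{theorem}
\label{thm:ea}
For every finite-dimensional two-user quantum MAC, the largest rate $R_k$ in $\Reg{ea}(\cN)$ and the largest rate $R_k$ in $\Reg{qfb}(\cN)$ both equal $\Delta_k(\cN)$. Consequently,
\begin{equation}
\Reg{fb}(\cN)\subseteq\Reg{qfb}(\cN)\subseteq2\,\Reg{ea}(\cN)\,.
\label{eq:two}
\end{equation}
No constant smaller than $2$ is valid for all channels, even for classical feedback on classical MACs.
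\end{theorem}

The proof is in Appendix~\ref{app:ea}. Expression \eqref{eq:Delta} is the entanglement-assisted one-way capacity of a bipartite operation \cite{BHLS,CLL}, with Alice~2 and Bob regarded as one party. The point here is that it can be reached although Bob never talks to Alice~2.

\begin{remark}[Other comparisons]
Theorem~\ref{thm:main} with a non-halting machine shows that no constant multiple of $\Reg{fb}$ contains $\Reg{tt}$, $\Reg{ea}$ or $\Reg{qfb}$ for all channels. With a halting machine and $c\ge2\nu$, it shows that no constant multiple of $\Reg{tr}$ contains $\Reg{fb}$ for all channels.
\end{remark}

\begin{remark}[Quantum inputs are necessary]
Suppose that $\cN$ measures its inputs in fixed bases, with outcomes $X_1$ and $X_2$, and prepares a state that depends on the outcomes. By data processing and strong subadditivity,
\[
I(X;BF)-I(X;A_2F)\le I(X;B|X_2F)\le H(B|X_2)-H(B|X_1X_2)\,.
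\]
The right-hand side is at most the largest Holevo capacity obtained by fixing $x_2$. That rate is computable and is achievable without assistance. Hence $\Reg{fb}\subseteq2\,\Reg{0}$ for such channels, and $C_\Sigma$ lies between a computable number and twice that number.
\end{remark}

\subsection{The Toll Channel}
\label{sec:toll}
Let $\ell$ and $r$ be the question and answer lengths of the padded game for $\TM$. Set
\begin{equation}
a=2\ell+r,\qquad\delta=2^{-2\ell-3},\qquad t=\Big(\frac{16K(a+1)}{\delta}\Big)^4,\qquad s=Kc,\qquad d=2^{ta}.
\label{eq:param}
\end{equation}
Let $\cV$ be the Clifford group on $ta$ qubits modulo phases, and let $\nu=1+2\lceil\log|\cV|\rceil$.

\subsubsection{Registers}
The input of Alice~$k$ is $A_k=C_kS_kQ_kQ_k'$. Here $C_k$ is a control qubit, $S_k$ is a payload of $s$ qubits, and $Q_k$ and $Q_k'$ have $ta$ qubits each. The pair $Q_1Q_2$ is divided into $t$ \emph{cells}. In each cell, Alice~$k$ has a question register $X_k$ of $\ell$ qubits, an answer register $W_k$ of $r$ qubits, and a toll register $T_k$ of $\ell$ qubits.

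\subsubsection{Toll measurement}
On one cell, let $\Pi$ project $X_1W_1X_2W_2$ onto the span of the winning tuples, and define
\[
G=\sum_{x_1,x_2}(-1)^{x_1\cdot x_2}\proj{x_1}_{X_1}\otimes\proj{x_2}_{X_2}\,,\qquad\Xi=\Pi\otimes\Phi_{T_1T_2}\,.
\]
The toll measurement on $Q_1Q_2$ has Kraus operators
\begin{equation}
\Lambda_0=\big(G\Pi\otimes\ket{0,0}\bra{\Phi}_{T_1T_2}\big)^{\otimes t},\qquad
\Lambda_j=\Xi^{\otimes(j-1)}\otimes(\id-\Xi)\otimes\id^{\otimes(t-j)}\quad(1\le j\le t).
\label{eq:toll}
\end{equation}
Since $\Lambda_0^\dagger\Lambda_0=\Xi^{\otimes t}$, we have $\sum_j\Lambda_j^\dagger\Lambda_j=\id$. In words, the cells are tested in order until one fails. If none fails, the EPR pairs are removed and $G$ is applied to every cell.

\subsubsection{Return measurement}
The return measurement on $Q_kQ_k'$ is the rank-one POVM
\begin{equation}
\Omega_V=\frac{d^2}{|\cV|}(V^\dagger\otimes\id)\,\Phi\,(V\otimes\id),\qquad V\in\cV.
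\label{eq:return}
\end{equation}
These operators sum to $\id$, because a random Clifford unitary completely depolarizes $Q_k$. Suppose that Alice~$k$ prepares $\Phi$ on $Q_k'Q_k''$ and keeps $Q_k''$. The teleportation identity
\begin{equation}
\bra{\Phi}_{Q_kQ_k'}\,V_{Q_k}\,\ket{\varphi}_{Q_k}\ket{\Phi}_{Q_k'Q_k''}=d^{-1}\,V\ket{\varphi}_{Q_k''}
\label{eq:teleport}
\end{equation}
shows that she recovers $Q_k$ exactly, once she learns $V$, by applying $V^\dagger$ to $Q_k''$.

\subsubsection{The channel}
The output is $Y=(J,V_1,V_2,\hat S)\in\{0,1\}\times\cV\times\cV\times\{0,1\}^{2s}$. The channel first measures the controls and the payloads in the computational basis. Let $s_1,s_2$ be the payload outcomes.
\begin{itemize}
\item \emph{Plain mode} is used unless both controls equal $1$. The remaining registers are measured in the computational basis and discarded. The first $c$ bits of $\hat S$ are the first $c$ bits of $s_1\oplus s_2$. The rest of $Y$ is drawn uniformly at random.
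\item \emph{Toll mode} is used if both controls equal $1$. The channel applies \eqref{eq:toll}, with outcome $j$, and then applies \eqref{eq:return} to each $Q_kQ_k'$, with outcome $V_k$. If $j=0$, the use is a \emph{pass}: $J=1$ and $\hat S=(s_1,s_2)$. Otherwise it is a \emph{failure}: $J=0$ and $\hat S$ is drawn uniformly at random.
\end{itemize}
The operators $\Omega_V$ are rational multiples of stabilizer states, and each $\Lambda_j$ is an integer matrix times a power of $\sqrt2$. The channel is therefore rational, and it can be computed from $(\TM,K,c)$. The size bounds in Theorem~\ref{thm:main} hold, since $|\cV|\ge4^{ta}$.

\section{Summary and Discussion}
\label{sec:summary}

We have shown that it is undecidable whether classical feedback helps a quantum MAC, even under the promise that it either does nothing or multiplies the sum capacity by at least a prescribed factor. With classical inputs, feedback can only let the transmitters share their messages, which is worth at most a factor of two. With quantum inputs, it can also maintain a supply of entanglement, and whether that supply sustains itself is undecidable. Feedback is again worth at most a factor of two when compared with free three-party entanglement.

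Our channels are very large, and the argument says nothing about channels of a fixed dimension. In particular, it does not determine the feedback capacity of the qubit SWAP channel studied in \cite{LP}. It also leaves open whether the capacity with \emph{quantum} feedback can be approximated within a constant factor. By Theorem~\ref{thm:ea}, this is a question about the supremum in \eqref{eq:Delta}.

\appendices

\section{Three Lemmas on the Toll Channel}
\label{app:lemmas}
Throughout, side~$k$ contains the registers of Alice~$k$ together with an arbitrary finite-dimensional memory.

\subsection{The Refund}
The gate $G$ can create $\ell$ ebits. The first lemma shows that a winning state that nearly attains this value yields a nearly perfect strategy.

\begin{lemma}
\label{lem:game}
Suppose that $\TM$ does not halt. If a pure state satisfies $\Pi\ket\psi=\ket\psi$ on some cell, then applying $G$ to that cell gives $E(G\ket\psi)\le E(\psi)+\ell-\delta$.
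\end{lemma}
\begin{proof}
Put $q=2^\ell$ and $\eta=\ell+E(\psi)-E(G\ket\psi)$. We show that $\eta\ge\delta$. Define
\[
P_x=\proj{x}_{X_1},\qquad\sigma_x=\Tr_{\text{side 1}}(P_x\psi P_x),\qquad\sigma=\sum_x\sigma_x,\qquad\omega=\sum_x\proj{x}\otimes\sigma_x\,.
\]
Then $H(\sigma)=E(\psi)$. We have $G=\sum_xP_x\otimes\mathsf Z^x$, where $\mathsf Z^x$ is a Pauli operator on $X_2$. The marginal of $G\ket\psi$ on side~2 is thus $\sum_x\mathsf Z^x\sigma_x\mathsf Z^x$. Attaching the classical label $x$ cannot lower its entropy, and the labeled state is unitarily equivalent to $\omega$. Hence $E(G\ket\psi)\le H(\omega)$, and
\[
0\le D\big(\omega\,\|\,q^{-1}\id\otimes\sigma\big)=\ell+H(\sigma)-H(\omega)\le\eta\,.
\]
By (F3),
\[
\sum_xq^{-1/2}\|\sqrt{\sigma_x}\sqrt\sigma\|_1\ge2^{-\eta/2}\ge1-\eta/2\,.
\]
By (F2), there are unitaries $U_x$ on side~1 with $\bra\psi P_xU_x\ket\psi=\|\sqrt{\sigma_x}\sqrt\sigma\|_1$. Expanding the squares gives
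\begin{equation}
\sum_x\big\|(P_x-q^{-1/2}U_x)\ket\psi\big\|^2\le\eta\,.
\label{eq:side1}
\end{equation}
Both $G$ and $E$ are symmetric in the two sides. For $P'_y=\proj{y}_{X_2}$, we therefore obtain unitaries $U'_y$ on side~2 with
\begin{equation}
\sum_y\big\|(P'_y-q^{-1/2}U'_y)\ket\psi\big\|^2\le\eta\,.
\label{eq:side2}
\end{equation}
Operators on different sides commute, so
\[
P_xP'_y-q^{-1}U_xU'_y=P'_y(P_x-q^{-1/2}U_x)+q^{-1/2}U_x(P'_y-q^{-1/2}U'_y)\,.
\]
Apply either term on the right to $\ket\psi$, and sum the squared norms over $(x,y)$. The two sums are the left-hand sides of \eqref{eq:side1} and \eqref{eq:side2}, respectively. By the triangle inequality,
\begin{equation}
\sum_{x,y}\big\|(P_xP'_y-q^{-1}U_xU'_y)\ket\psi\big\|^2\le4\eta\,.
\label{eq:both}
\end{equation}

Consider the following strategy. The players share $\psi$. On questions $(x,y)$, they apply $U_x$ and $U'_y$ and measure $W_1$ and $W_2$. Let $\bar\Pi_{xy}$ project $W_1W_2$ onto the answers that lose for $(x,y)$. The hypothesis gives $\bar\Pi_{xy}P_xP'_y\ket\psi=0$. On uniform questions, the strategy thus loses with probability
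\[
q^{-2}\sum_{x,y}\big\|\bar\Pi_{xy}U_xU'_y\ket\psi\big\|^2=\sum_{x,y}\big\|\bar\Pi_{xy}(q^{-1}U_xU'_y-P_xP'_y)\ket\psi\big\|^2\le4\eta\,,
\]
by \eqref{eq:both}. By (G2), $4\eta\ge2^{-2\ell-1}=4\delta$.
\end{proof}

\subsection{Entanglement Balance}
The tests in \eqref{eq:toll} are nonlocal and may create entanglement themselves. Because testing stops at the first failure, the amount is sublinear in $t$.

\begin{lemma}
\label{lem:balance}
Suppose that $\TM$ does not halt. Apply \eqref{eq:toll} to any pure state $\psi$. Let $p_j$ be the probability of outcome $j$, and let $\psi_j$ be the resulting state. Then
\begin{equation}
\sum_{j=0}^tp_jE(\psi_j)\le E(\psi)+t\delta\Big(\frac1{8K}-p_0\Big)\,.
\label{eq:balance}
\end{equation}
\end{lemma}
\begin{proof}
First, consider one test $\{\Xi,\id-\Xi\}$ on a pure state $\varphi$, with failure probability $p$. Write side~1 as $AF$, where $A$ consists of its $a$ qubits in the tested cell. Let
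\[
\tau=\Xi\varphi\Xi+(\id-\Xi)\varphi(\id-\Xi)\,.
\]
Then $\frac12\|\tau-\varphi\|_1=\sqrt{p(1-p)}\le\sqrt p$, and $\tau_F=\varphi_F$. By concavity, the average entanglement after the test is at most $H(AF)_\tau$. By (F4), the average increase is therefore at most
\[
H(AF)_\tau-H(AF)_\varphi=H(A|F)_\tau-H(A|F)_\varphi\le2(a+1)p^{1/4}.
\]

Now run the tests in order. If test $j$ is reached with probability $u_j>0$, its conditional failure probability is $p_j/u_j$. The total average increase is at most
\[
2(a+1)\sum_{j:\,u_j>0}u_j\Big(\frac{p_j}{u_j}\Big)^{1/4}\le2(a+1)\sum_{j=1}^tp_j^{1/4}\le2(a+1)\,t^{3/4}=\frac{t\delta}{8K}\,,
\]
by H\"older's inequality and \eqref{eq:param}.

All tests succeed with probability $p_0$. The state is then $\ket{\varphi'}\otimes\ket\Phi^{\otimes t}$, where $\Pi$ fixes $\ket{\varphi'}$ on every cell. Resetting the toll registers lowers the entanglement by exactly $t\ell$. Next, apply $G$ to the cells one at a time. Since $G$ and $\Pi$ are both diagonal, the state remains fixed by $\Pi$ on every cell. By Lemma~\ref{lem:game}, the $t$ gates add at most $t(\ell-\delta)$. These last operations thus change the entanglement by at most $-t\delta$, which proves \eqref{eq:balance}.
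\end{proof}

\subsection{Leakage Through the Return Measurement}

\begin{lemma}
\label{lem:leak}
For every state of $Q_kQ_k'$, the outcome of \eqref{eq:return} has entropy at least $\log|\cV|-1$.
\end{lemma}
\begin{proof}
By concavity, it suffices to treat a pure state $\sum_{i,i'}\chi_{ii'}\ket{i}\ket{i'}$, where $\Tr\,\chi^\dagger\chi=1$. The outcome distribution is $p(V)=d\,|\Tr(V\chi)|^2/|\cV|$.

The Clifford group is a unitary 2-design \cite{DCEL}, so the average of $|\Tr(V\chi)|^4=|\Tr(V^{\otimes2}\chi^{\otimes2})|^2$ over $\cV$ equals its Haar average. The operator $\chi^{\otimes2}$ preserves the symmetric and antisymmetric subspaces, whose dimensions are $d(d\pm1)/2$. Its restrictions to them have squared Hilbert--Schmidt norms $(1\pm u)/2$, where $u=\Tr(\chi^\dagger\chi)^2\ge1/d$. Schur orthogonality gives
\[
\mathbb E_V|\Tr(V\chi)|^4=\frac{1+u}{d(d+1)}+\frac{1-u}{d(d-1)}=\frac{2(d-u)}{d(d^2-1)}\le\frac2{d^2}\,.
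\]
Hence $\sum_Vp(V)^2\le2/|\cV|$, and $H(p)\ge-\log\sum_Vp(V)^2\ge\log|\cV|-1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Plain mode and time sharing achieve $\cT_c$ without assistance. We prove the converse statements first, and then the remaining achievability statements.

\subsection{Converse}
Fix a code of length $n$ with classical feedback, and write $M=(M_1,M_2)$. By enlarging the memories, we may assume that the encoders are isometries. Let $\Theta_i\in\{\text{plain},\text{failure},\text{pass}\}$ describe use $i$. Let $n_{\rm toll}$ be the expected number of uses in toll mode, and $n_{\rm pass}$ the expected number of passes.

Let $\mathsf L_i$ be the record of the messages, the feedback up to time $i$, and everything that the channel measured or drew at random in its first $i$ uses, including the outcomes $j$. Given $\mathsf L_i$, the transmitters' memories are in a pure state, and Bob's system is in tensor product with them. This follows by induction. The complete record of one use corresponds to a single Kraus operator, which is a bra on $A_1A_2$. Bob only processes the classical output, which is part of that record.

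\subsubsection{Information bound}
The system $\bar B_0$ is independent of $M$, and $\bar B_i$ is obtained by processing $\bar B_{i-1}Y_i$. Hence
\begin{equation}
I(M;\bar B_n)\le\sum_{i=1}^nI(M;Y_i|\bar B_{i-1})\le\sum_{i=1}^n\big[\log|\cY|-H(Y_i|M\bar B_{i-1})\big].
\label{eq:chain}
\end{equation}
By strong subadditivity and the product property above,
\[
H(Y_i|M\bar B_{i-1})\ge H(Y_i|\mathsf L_{i-1}\Theta_i\bar B_{i-1})=H(Y_i|\mathsf L_{i-1}\Theta_i)\,.
\]
Fix the values of $\mathsf L_{i-1}$ and $\Theta_i$, and consider how far the entropy of $Y_i$ falls below $\log|\cY|$. In plain mode, the deficit is at most $c$. In toll mode, the bit $J$ contributes $1$. By Lemma~\ref{lem:leak}, $V_1$ contributes at most $1$, and so does $V_2$ given $V_1$. The string $\hat S$ contributes nothing on a failure, and at most $2s=2Kc$ on a pass. Therefore,
\begin{equation}
I(M;\bar B_n)\le c\,(n-n_{\rm toll})+3\,n_{\rm toll}+2Kc\,n_{\rm pass}\,.
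\label{eq:info}
\end{equation}

It now suffices to show that
\begin{equation}
n_{\rm pass}\le\frac{n_{\rm toll}}{8K}\,.
\label{eq:rare}
\end{equation}
Indeed, $3+c/4\le c$ for $c\ge4$, so \eqref{eq:info} and \eqref{eq:rare} give $I(M;\bar B_n)\le cn$. Fano's inequality then yields $R_1+R_2\le c$.

\subsubsection{Without feedback}
Given the messages, the input $A_{1,i}A_{2,i}$ is in a product state. It remains so given that both controls equal $1$. A pass requires the toll registers to be found in $\Phi^{\otimes t}$. For any states $\alpha$ and $\beta$ of $t\ell$ qubits each,
\[
\Tr\big[\Phi^{\otimes t}(\alpha\otimes\beta)\big]=2^{-t\ell}\,\Tr(\alpha\beta^{\mathsf T})\le2^{-t\ell}\le\frac1{8K}\,.
\]
This proves \eqref{eq:rare} for every machine, and hence part (a).

\subsubsection{With feedback, when the machine does not halt}
Let $e_i$ be the entanglement between the transmitters' memories given $\mathsf L_i$, averaged over $\mathsf L_i$. Then $e_0=0$ and $e_n\ge0$.

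During use $i$, count $A_{k,i}$ as part of side~$k$. The encoders are local isometries. The measurements of the controls and payloads, the measurements in plain mode, and the two return measurements are all local. By (F1), none of them increases the average entanglement. Conditioning on the channel's random draws and on Bob's feedback does not change the transmitters' state. The only remaining operation is the toll measurement. By Lemma~\ref{lem:balance},
\[
e_i\le e_{i-1}+t\delta\Big(\frac{\Pr(\Theta_i\ne\text{plain})}{8K}-\Pr(\Theta_i=\text{pass})\Big)\,.
\]
Summing over $i$ gives \eqref{eq:rare}, and hence part (b).

\subsubsection{With transmitter--receiver entanglement}
Now consider a code for $\Reg{tr}$. Inequality \eqref{eq:chain} still holds, and so does
\[
H(Y_i|M\bar B_{i-1})\ge H(Y_i|M\bar B_{i-1}\Theta_i)\,.
\]
Given $\Theta_i$, the part of $Y_i$ that the channel draws at random is independent of everything else. The other part is classical, so its conditional entropy is nonnegative. The deficits in plain mode, on a failure and on a pass are thus at most $c$, $\nu$ and $\nu+2Kc$, respectively. This gives \eqref{eq:info} with $\nu$ in place of $3$.

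Given the messages, the two channel inputs are again in a product state, so \eqref{eq:rare} holds as in the case without feedback. For $c\ge2\nu$, we have $\nu+c/4\le c$. Hence $\Reg{tr}(\cN)=\cT_c$.

\subsection{Achievability With Feedback}
Suppose that $\TM$ halts, and take $\xi$ and $U_{k,x}$ from (G1). We call
\[
\big(\ket\xi_{W_1F_1W_2F_2}\otimes\ket\Phi_{T_1T_2}\big)^{\otimes t}
\]
the \emph{working state}. Let $N$ be a number of qubits that is enough to hold Alice~2's share of it. This number does not depend on $n$. Throughout the scheme, Bob stores $Y_i$ and sends a copy to both transmitters.

\subsubsection{Start-up}
The first $\lceil\sqrt n\rceil$ uses are in toll mode. In every cell, the transmitters send a fixed winning tuple, which exists by (G0). In addition, Alice~$k$ prepares $\Phi_{T_k\tilde T_k}$ locally and keeps $\tilde T_k$. The payloads and the registers $Q_k'$ are set to $\ket0$.

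Each such use is a pass with probability $4^{-t\ell}$, independently of the others. A pass is announced by $J=1$. It leaves $\tilde T_1\tilde T_2$ in the state $\Phi$ for every cell, by entanglement swapping \cite{ZZHE}.

If there are fewer than $N$ passes, the code declares an error. Otherwise, the transmitters share at least $N$ EPR pairs. Alice~1 prepares the working state and teleports Alice~2's share to her. The $2N$ classical bits of the teleportation are sent in $2N$ uses of plain mode, and reach Alice~2 through the feedback.

\subsubsection{Encoding}
Each remaining use begins with the transmitters holding the working state. Alice~$k$ sets her control to $1$ and puts $s$ new message bits in $S_k$. In every cell, she prepares the uniform superposition $\ket+$ on $X_k$ and applies
\[
U_k=\sum_x\proj{x}_{X_k}\otimes U_{k,x}\,.
\]
She also prepares $\Phi_{Q_k'Q_k''}$. She sends $A_k$, and keeps $Q_k''$ and the registers $F_k$.

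\subsubsection{Feedback and recovery}
By (G1), $\Pi$ fixes $(U_1\otimes U_2)\ket+\ket+\ket\xi$. The toll registers are in the state $\Phi$. The use is therefore a pass with certainty, and Bob receives both payloads.

Alice~$k$ learns $V_k$ from the feedback and recovers $Q_k$ by \eqref{eq:teleport}. She then applies $U_k^\dagger$ in every cell. The gate $G$ commutes with $U_1\otimes U_2$, because both are block diagonal in $(x_1,x_2)$ and $G$ is a scalar on each block. Each cell, together with its registers $F_1F_2$, is thus left in the state
\[
\big(G\ket+\ket+\big)_{X_1X_2}\otimes\ket\xi\otimes\ket{0,0}_{T_1T_2}\,.
\]
Hadamard gates on $X_2$ turn $G\ket+\ket+$ into $\ket\Phi$. Finally, each transmitter exchanges $X_k$ with $T_k$. This restores the working state exactly.

\subsubsection{Decoding and error analysis}
Bob reads the messages from the payloads. An error can occur only in the start-up. The number of passes there is binomial, with $\lceil\sqrt n\rceil$ trials and a fixed positive success probability. Hence the probability of fewer than $N$ passes tends to zero. Each transmitter has rate
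\[
\frac{s\,(n-\lceil\sqrt n\rceil-2N)}{n}\longrightarrow Kc\,.
\]
This proves part (c).

\subsection{Achievability With Other Resources}
Suppose that the transmitters are given $t\ell$ EPR pairs per use. They select toll mode, and send a fixed winning tuple and the state $\Phi$ in every cell. Every use is then a pass, whether or not $\TM$ halts, so $(Kc,Kc)\in\Reg{tt}(\cN)$. With quantum feedback, Bob supplies these pairs for every use after the first. This proves the rest of part (d), and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:ea}}
\label{app:ea}

We have $\Reg{fb}\subseteq\Reg{qfb}$. We also have $\Reg{ea}\subseteq\Reg{qfb}$, since Bob can distribute any state after the first channel use. By symmetry, it suffices to treat $k=1$.

\subsection{Converse With Quantum Feedback}
We follow \cite{BHLS}. Just before use $i$, let $F^{(i)}$ be everything that Alice~2 and Bob hold apart from $A_{2,i}$, including $M_2$. Taking $X=M_1$ in \eqref{eq:Delta} gives
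\[
I(M_1;B_iF^{(i)})\le I(M_1;A_{2,i}F^{(i)})+\Delta_1\,.
\]
The system $A_{2,i+1}F^{(i+1)}$ is obtained from $B_iF^{(i)}$ by a channel that does not depend on $M_1$, in which the feedback to Alice~1 is traced out. Also, $I(M_1;A_{2,1}F^{(1)})=0$. By data processing, $I(M_1;\bar B_n)\le n\Delta_1$. Fano's inequality gives $R_1\le\Delta_1$.

\subsection{Achievability Without Feedback}
We use Gel'fand--Pinsker binning \cite{GP}, with an encoder obtained from Uhlmann's theorem as in \cite{Dupuis}. Fix an ensemble in \eqref{eq:Delta}, and fix $\eta>0$ such that
\[
R_1=I(X;BF)-I(X;A_2F)-2\eta>0\,.
\]
If there is no such choice, then $\Delta_1=0$ and there is nothing to prove. Let $\sigma=\sum_xp(x)\rho^x_{A_2F}$. The parties share a purification of $\sigma^{\otimes n}$, with $A_2^n$ at Alice~2, $F^n$ at Bob, and the purifying system at Alice~1.

\subsubsection{Codebook generation}
Let $L=\lceil2^{n(I(X;A_2F)+\eta)}\rceil$. Draw codewords $\mathbf x(m,l)$ independently from $p^n$, for $1\le m\le2^{nR_1}$ and $1\le l\le L$. Define
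\[
\tau^m=\frac1L\sum_{l=1}^L\bigotimes_{i=1}^n\rho^{x_i(m,l)}_{A_1A_2F}\,,\qquad\varepsilon_m=\tfrac12\big\|\tau^m_{A_2^nF^n}-\sigma^{\otimes n}\big\|_1\,.
\]
We use two random coding results. Since the rate of $l$ exceeds $I(X;A_2F)$, the covering lemma gives $\mathbb E\,\varepsilon_m\to0$ \cite{AW}, \cite[Ch.~17]{WildeBook}. Since the rate of $(m,l)$ is below $I(X;BF)$, the Holevo--Schumacher--Westmoreland theorem gives a POVM on $B^nF^n$ that identifies $(m,l)$ with expected average error tending to zero \cite[Ch.~20]{WildeBook}. Fix codebooks for which this error and the average of $\varepsilon_m$ both tend to zero.

\subsubsection{Encoding and decoding}
By Uhlmann's theorem, Alice~1 can apply a channel to her purifying system, with output $A_1^n$, such that the joint state is within trace distance $\sqrt{2\varepsilon_m}$ of $\tau^m$. She sends $A_1^n$, and Alice~2 sends $A_2^n$ unchanged. Bob applies the POVM above and outputs $m$. His error probability is at most the average error for $(m,l)$ plus the average of $\sqrt{2\varepsilon_m}$, and this tends to zero.

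Thus $(\Delta_1,0)\in\Reg{ea}$, and likewise $(0,\Delta_2)\in\Reg{ea}$. By time sharing,
\[
\Reg{qfb}\subseteq[0,\Delta_1]\times[0,\Delta_2]\subseteq2\,\Reg{ea}\,,
\]
which proves \eqref{eq:two}.

\subsection{Optimality of the Factor Two}
Consider the classical MAC in which Alice~$k$ sends two $b$-bit strings $u_k$ and $w_k$. Bob receives $u_1\oplus u_2$ and a symbol $W$. This symbol equals $w_1$ if $w_1=w_2$, and is an erasure otherwise.

With feedback, each transmitter puts $b$ new bits in $u_k$. After the feedback, both know $u_1$, and both send it as $w_k$ in the next use. Bob then knows $u_1$ and $u_2$. Hence $(b,b)\in\Reg{fb}$.

Now consider a code for $\Reg{ea}$. Let $W_k^n$ be the second strings sent by Alice~$k$, and let $J^n\in\{0,1\}^n$ mark the erasures. The system $M_2W_2^n\bar B_0$ is independent of $M_1$, and $W^n$ is a function of $(J^n,W_2^n)$. Therefore,
\[
I(M_1;W^n\bar B_0|M_2)\le I(M_1;J^n|M_2W_2^n\bar B_0)\le n\,.
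\]
In the same way, $I(M_2;W^n\bar B_0)\le n$. The rest of Bob's output consists of $nb$ classical bits, which add at most $nb$ to his information. Thus $R_1+R_2\le b+2$ in $\Reg{ea}$. The ratio $2b/(b+2)$ tends to $2$ as $b\to\infty$. \qed

\end{document}
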